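# On the dimension of chaos in large, random neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time rate networks of $N$ neurons with independent random weights, Gaussian or bounded, and a non-decreasing Lipschitz activation function. Suppose that the neurons receive white noise of any fixed positive strength and that the mean firing rate is bounded. We prove that the Kaplan–Yorke dimension is then below $N/6$, with probability tending to one. The constant does not depend on the coupling strength, the activation function or the external input. Without noise, the bound holds for long finite-time exponents from random initial states. The proof rests on inequalities for the Lyapunov spectrum that are valid along every trajectory. For Gaussian weights, equilibria saturate these inequalities, over the whole spectrum in the tanh network and over its leading part in threshold-linear networks.

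---

Large networks of randomly connected neurons are a standard example of high-dimensional chaos [1]. Simulations indicate that the dimension of this chaos is proportional to $N$, but with a small coefficient. In the tanh network it stays below $N/10$ at every coupling strength tested [2]. Mean-field equations for the whole Lyapunov spectrum have recently been derived [3,4]. They rely on unproved exchanges of limits, and are solved numerically one model at a time. They do not tell us whether a small dimension is a general law.

A different approach compares the dynamics with the equilibria [5–7]. Yang, La Camera and Mongillo [8] studied a balanced threshold-linear network. They observed that the real parts of the Jacobian eigenvalues give tight upper bounds on its dimension, and offered a heuristic argument for the agreement. They proposed that the dimension is small, in this and related models, because the equilibria have few unstable directions.

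Here we prove a bound on the dimension that is common to all these rate networks. We also prove the comparison with the equilibria in an explicit range. The two results have different origins, and the first holds even when some equilibria are very unstable.

The state $x\in\mathbb R^N$ evolves according to

$$
dx=\big[-x+h(t)+W\phi(x)\big]dt+\eta\,dB,\qquad W=\sigma G-\kappa\,ee^{\mathsf T}. \tag{1}
$$

Here $B$ is a standard Brownian motion, $e=N^{-1/2}(1,\dots,1)^{\mathsf T}$, and $0\le\kappa=O(\sqrt N)$ is deterministic. We take $G_{ij}=g_{ij}/\sqrt N$, where the $g_{ij}$ are independent copies of a fixed real variable, Gaussian or bounded, with mean $0$ and variance $1$. The function $\phi$ is non-decreasing and Lipschitz; after rescaling $W$, its Lipschitz constant is at most $1$. The input $h$ is measurable and locally bounded. It may depend on $G$, but is otherwise deterministic.

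The network of [1] has $\phi=\tanh$ and $h=\kappa=0$. The *balanced network* of [8] has $\phi(x)=x_+$ and $h_i=\kappa=\sqrt N$. Throughout, "w.h.p." means with probability over $G$ tending to $1$ as $N\to\infty$, with the other parameters fixed.

Let $D(t)=\operatorname{diag}\phi'(x_i(t))$, with $\phi'=0$ where the derivative does not exist. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and define

$$
f(t)=\operatorname{tr}D(t),\qquad R(t)=\sigma\sqrt{\operatorname{tr}D(t)^2},\qquad r(t)=\frac1N\sum_i|\phi(x_i(t))| .
$$

For threshold-linear neurons, $f$ is the active fraction. We write $\langle\cdot\rangle_t$ for the average over $[0,t]$, and $\langle\cdot\rangle$ for its $\limsup$ as $t\to\infty$.

The tangent dynamics is $\dot Y=(-I+WD(t))Y$, with $Y(0)=I$. Put

$$
\Lambda_k(t)=\frac1t\log\|\wedge^kY(t)\|,\qquad \Lambda_k=\limsup_{t\to\infty}\Lambda_k(t),\qquad\Lambda_0=0 .
$$

The norm is the product of the $k$ largest singular values. Thus $\Lambda_k$ is the sum of the $k$ largest Lyapunov exponents whenever these exist. The fractional Kaplan–Yorke dimension (up to a rounding of $1/N$) and the sum of the positive exponents per neuron are

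$$
d_{\rm KY}=\frac1N\max\{k:\Lambda_k\ge0\},\qquad H=\frac1N\max_k\Lambda_k .
$$

Our main result involves the constant

$$
d_*=\frac14\max_{x>0}\Big(\frac{\log(1+x^2)}x\Big)^2\approx0.162<\frac16 .
$$

**Theorem 1.** *Fix $\phi$ and $\sigma,r_0,\varepsilon>0$.*

*(a) Fix $\eta>0$. W.h.p., for every input and initial state, almost surely on the event $\langle r\rangle\le r_0$,*

$$
\sigma\langle f\rangle\le1+\varepsilon,\qquad d_{\rm KY}\le d_*+\varepsilon,\qquad H\le d_*/4+\varepsilon. \tag{2}
$$

*(b) Let $\eta=0$ and $x(0)=x_0+\eta_0\xi$, where $\eta_0>0$ is fixed and $\xi$ is an independent standard Gaussian vector. For each sufficiently large fixed $t$, the following holds w.h.p. for every $h$ and $x_0$. Outside a set of $\xi$ of probability at most $\varepsilon$, the condition $\langle r\rangle_t\le r_0$ implies (2) for the quantities computed at time $t$.*

The condition on $r$ is automatic for bounded $\phi$. For the balanced network we prove that it holds with $r_0=3$; in (b) this assumes $\|x_0\|=O(\sqrt N)$. In (a), time goes to infinity at fixed $N$, and neither ergodicity nor a mean-field description is assumed. The simulations of [2] suggest that the dimension bound cannot be lowered by much more than a factor of two.

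The first inequality in (2) says that the effective gain cannot exceed one. It is familiar within stationary mean-field theory [9,10], and we derive it for the finite network. By itself it does not control the Jacobian, whose bulk spectral radius $R$ can be arbitrarily large while $\sigma f\le1$. The main step is to show that the effective gain nevertheless controls the growth of volumes.

To state this, let $X$ be the real part of a uniform point in the unit disc. Define

$$
S(p)=\inf_{a\in\mathbb R}\big[ap+\mathbb E(X-a)_+\big],\qquad S_*(p)=\inf_{a\ge1/\sqrt2}\big[ap+\mathbb E(X-a)_+\big],
$$

for $0\le p\le1$ and $p\ge0$, respectively. The function $S(p)$ is the integral of $X$ over its top $p$-quantile:

$$
S(p)=\frac2{3\pi}\sin^3\theta\quad\text{when}\quad p=\frac{\theta-\sin\theta\cos\theta}\pi .
$$

We have $S_*=S$ on $[0,p_*]$, where $p_*=\frac14-\frac1{2\pi}$.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. A *history* is any measurable map $t\mapsto D(t)\in\mathcal D$. It may depend on $G$ in any way.

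**Theorem 2.** *Fix $\sigma,\varepsilon>0$. There is a constant $C$ such that, w.h.p., for every history, every $t>0$ and every $k=\nu N$,*

$$
\frac{\Lambda_k(t)}N\le\Gamma-\nu+\varepsilon+\frac Ct,
$$

*where $\Gamma$ is any of the following:*

- *(a) $\sigma\langle f\rangle_t\sqrt{d_*\nu}$;*
- *(b) $\langle R\rangle_t\,S(\nu)$;*
- *(c) $\langle\max(1,f/\gamma)\rangle_t\;\sigma\gamma^{3/2}S_*(\nu/\gamma)$, for any $\gamma\in[\varepsilon,1]$.*

Part (a) gives

$$
d_{\rm KY}\le d_*\,(\sigma\langle f\rangle)^2+o(1)
$$

along every trajectory, with or without noise, at infinite time.

Parts (b) and (c) connect the dynamics to the equilibria. The classical volume estimate uses the eigenvalues of the symmetric part of the Jacobian. For $D=I$, it overestimates $\Gamma$ by a factor $\sqrt2$. Our bounds recover the real parts of the eigenvalues themselves.

Put $\alpha(R)=\mathbb P(RX>1)$. For $R>1$, let $d(R)$ be the positive root of $RS(p)=p$. As in [8], the *instability index* of an equilibrium is the fraction of its Jacobian eigenvalues with positive real part. We order these eigenvalues $\lambda_j$ by decreasing real part.

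**Theorem 3.** *Let the weights be Gaussian, and fix $\sigma,\varepsilon>0$. The following hold w.h.p.*

*(a) Let $\phi(x)=x_+$. Take any equilibrium, for any constant input, with active fraction $\gamma\ge\varepsilon$. Its instability index is within $\varepsilon$ of $\gamma\,\alpha(\sigma\sqrt\gamma)$. Along every trajectory, for all $k\le p_*\gamma N$,*

$$
\Lambda_k\le\sum_{j\le k}\operatorname{Re}\lambda_j+N\sigma\langle(f-\gamma)_+\rangle+\varepsilon N. \tag{3}
$$

*(b) Let $\phi=\tanh$, $h=\kappa=\eta=0$ and $\sigma>1$. Along every trajectory and for all $k$, $\Lambda_k$ exceeds its value at the origin by at most $\varepsilon N$. The Hausdorff dimension of the global attractor $\mathcal A$ satisfies*

$$
\alpha(\sigma)-\varepsilon\le\frac{\dim_H\mathcal A}N\le d(\sigma)+\varepsilon\le\frac94\alpha(\sigma)+\varepsilon. \tag{4}
$$

Inequality (3) is the comparison suggested in [8], for the leading exponents. To see its consequences, fix $\gamma$, put $R=\sigma\sqrt\gamma$, and consider a trajectory with $\langle(f-\gamma)_+\rangle=o(1)$. If $R\le\sqrt2$, Theorem 2(c) gives $H\le\gamma\,\mathbb E(RX-1)_++o(1)$, the value obtained from the equilibrium spectrum. If $1<R\le p_*/S(p_*)\approx1.21$, it gives

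$$
d_{\rm KY}\le\gamma\,d(R)+o(1)\le\tfrac94\,\gamma\,\alpha(R)+o(1).
$$

Some restriction on $k$ is needed for general histories. Take $\kappa=0$, $D(t)=\gamma I$ and $\nu=\gamma/2$, with $\gamma$ close to $1$. Then $\Lambda_k/N+\nu\to\sigma\gamma S(\gamma/2)$, which exceeds $\sigma\gamma^{3/2}S(1/2)$. Hence $S_*$ cannot be replaced by $S$ in Theorem 2(c).

Theorem 3(b) is a large-$N$ form of Eden's conjecture that the maximal Lyapunov dimension is attained at an equilibrium or a periodic orbit [11]. It also shows that Theorem 1 does not follow from a bound on the instability of all equilibria. For $\sigma\ge2$, we have $\alpha(\sigma)>0.195>d_*$. The unstable manifold of the origin then has a dimension larger than Theorem 1 allows. In particular, the randomness in Theorem 1 cannot simply be dropped.

In summary, the dimension is bounded in two ways. Equilibria bound the leading exponents of trajectories with the same activity. At any coupling strength, bounded firing rates limit the effective gain, and the effective gain limits the dimension.

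We have not proved that chaos occurs, nor that $d_*$ is optimal. We have also not proved the finer observation of [8] that the fraction of positive exponents is at most the instability index; we obtain it only up to the factor $9/4$, for $1<R\le1.21$. Whether Theorem 1(a) holds without noise, for almost every initial state, remains open.

---

# Supplemental Material

## S1. Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$. For a function $\Phi$ we write $\Phi[A]=\sum_j\Phi(s_j(A))$. We set $F(x)=\log(1+x^2)$, so that

$$
2\log\|\wedge^kA\|\le F[A]=\log\det(I+A^*A). \tag{S1}
$$

Let $\tilde G$ have independent complex Gaussian entries of variance $1/N$. W.h.p. $\|G\|,\|\tilde G\|\le3$ [12], and all moments of these norms are bounded in $N$ [13].

Given a history, $Z(t,s)$ is the propagator of $\dot y=WDy$, and $Z_0(t,s)$ is that of $\dot y=\sigma GDy$. We omit $s$ when $s=0$. Thus $Y(t)=e^{-t}Z(t)$.

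### Traces, uniformly in the gains

The gains depend on the weights. We avoid this difficulty by treating all gains at once. Asymptotic freeness from the gains produced by a fixed finite computation was proved in [14]. The concentration step below follows the idea of [15].

**Lemma 1.** *Let $P$ be a fixed non-commutative polynomial in $G,G^*,D_0,\dots,D_p$. Then*

$$
\sup_{D_0,\dots,D_p\in\mathcal D}\big|\operatorname{tr}P(G,D)-\mathbb E\operatorname{tr}P(\tilde G,D)\big|\to0
$$

*in probability. The same holds with $\tilde G$ in place of $G$. In particular, for fixed $p,n$ and uniformly in the $D_j$,*

$$
\operatorname{tr}\big[D_0\,GD_1\cdots GD_p\,(G^{\mathsf T})^n\big]=\delta_{pn}\prod_{j=0}^p\operatorname{tr}D_j+o(1). \tag{S2}
$$

*Proof.* Take a monomial with $l$ factors $G$ or $G^*$, and deterministic $D_j$. Expand its expected trace over closed walks. A walk contributes only if each matrix entry it uses appears at least twice, so it visits at most $l/2+1$ vertices. Walks with fewer vertices contribute $O(N^{-1/2})$, uniformly in $D$.

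Each remaining walk goes around a tree and crosses every edge once in each direction. It therefore uses each entry once through $G$ and once through $G^*$. Its weight is the same in both ensembles. For the word in (S2), the resulting non-crossing pairing exists only if $p=n$, and is then the nested one. This gives the stated product.

Next, let $u$ be the real or imaginary part of $\operatorname{tr}P$. On the convex set $\|G\|\le3$, its gradient is $O(N^{-1/2})$ and its Hessian is $O(N^{-1})$ with respect to the Frobenius norm. Adding and subtracting $C\|G\|_2^2/N$ writes $u$ as a difference of two convex $O(N^{-1/2})$-Lipschitz functions. Both extend to all matrices with the same properties.

As functions of the $g_{ij}$, the extensions are $O(1/N)$-Lipschitz. Gaussian concentration, or Talagrand's convex concentration for bounded entries [13], gives a deterministic $u_0$ with

$$
\mathbb P\big(|u-u_0|>\epsilon,\ \|G\|\le3\big)\le Ce^{-c\epsilon^2N^2}.
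$$

Since $u$ is bounded in $L^2$, we have $u_0=\mathbb Eu+o(1)$, uniformly in $D$.

On $\|G\|\le3$, the function $u$ is $O(1)$-Lipschitz in the $D_j$ for the operator norm. A union bound over a net of $(C/\epsilon)^{(p+1)N}$ points completes the proof. ∎

### The mean inhibition

**Lemma 2.** *If $\|G\|\le3$, then for every history and $0\le t-s\le T$,*

$$
\|Z(t,s)-Z_0(t,s)\|_1\le C_TN^{3/4}.
$$

*Proof.* Assume $\kappa>0$. Write a solution of $\dot y=WDy$ as $y=z+\beta e$, where

$$
\dot z=\sigma GDy,\qquad\dot\beta=-\kappa\,e\cdot Dy,\qquad\beta(s)=0.
$$

Since $y\cdot Dy\ge\|Dy\|^2$,

$$
\frac d{dt}\Big(\frac{\|z\|^2}2+\frac{\beta^2}{2\kappa}\Big)=z\cdot(\sigma G+I)Dy-y\cdot Dy\le\frac{(3\sigma+1)^2}4\|z\|^2 .
$$

Hence $\|Z(t,s)\|\le C_T(1+\sqrt\kappa)$. By Duhamel's formula,

$$
Z(t,s)-Z_0(t,s)=-\kappa\int_s^tZ_0(t,v)\,ee^{\mathsf T}D(v)Z(v,s)\,dv .
$$

The integrand has rank at most one, and $\kappa=O(\sqrt N)$. ∎

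## S2. Reduction to single neurons

Index time by $0,1,\dots,m$. Let $\mathbb G$ act on $\mathbb C^{m+1}\otimes\mathbb C^N$ as $\tilde G$ at times $1,\dots,m$, and as an independent copy $\tilde G'$ at time $0$. Let $Q$ be block diagonal, with blocks of sizes $1$ and $m$ whose entries are independent complex Gaussians of variance $1/N$.

The next identity is a version of the standard fermionic duality for Ginibre matrices [16].

**Lemma 3.** *Let $\mathbb M$ act on the time coordinates of neuron $i$ by a deterministic matrix $M_i$. Then*

$$
\mathbb E|\det(I-\mathbb G\mathbb M)|^2=\mathbb E\prod_{i=1}^N\det(I+QM_i^*Q^*M_i).
$$

*Proof.* Write the two determinants as a Berezin integral of

$$
\exp\big[\bar\zeta(I-\mathbb G\mathbb M)\zeta+\bar\chi(I-\mathbb M^*\mathbb G^*)\chi\big].
$$

For even elements $u,v$ and a complex Gaussian $g$ of variance $1/N$, we have $\mathbb Ee^{gu+\bar gv}=e^{uv/N}$. Averaging over $\mathbb G$ therefore produces the factor $\exp(N^{-1}\sum u_{ts}v_{ts})$. The sum runs over $t,s$ in the same block, and

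$$
u_{ts}=\sum_i\bar\zeta_{it}\chi_{is},\qquad v_{ts}=-\sum_j(\bar\chi_jM_j^*)_s(M_j\zeta_j)_t .
$$

By the same Gaussian identity, this factor equals $\mathbb E\exp\sum(Q_{ts}u_{ts}+\bar Q_{ts}v_{ts})$. The Berezin integral now factorizes over neurons. Neuron $i$ contributes

$$
\det\begin{pmatrix}I&Q\\-M_i^*Q^*M_i&I\end{pmatrix}=\det(I+QM_i^*Q^*M_i).\qquad∎
$$

Fix $\gamma\in(0,1]$. We treat three cases, matching the three parts of Theorem 2.

| Case | $D\in\mathcal D$ is *admissible* if | $\Phi(x)$ |
|---|---|---|
| (a) | $\operatorname{tr}D\le\gamma$ | $2\sqrt{d_*}\,\gamma x$ |
| (b) | $\operatorname{tr}D^2\le\gamma^2$ | $F(\gamma x)$ |
| (c) | $\operatorname{tr}D\le\gamma$ | $\gamma F(x)$ for $x\le1$, and $\gamma(\log2+x-1)$ for $x\ge1$ |

In each case the admissible set is convex and contains $0$ and $\gamma I$. Also $0\le\Phi(x)\le x$, and $\Phi(e^y)$ is convex and increasing in $y$.

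In cases (a) and (c), $\psi=\Phi/\gamma$ is convex and increasing, with $\psi(0)=0$ and $\psi\ge F$. In (a) this is the definition of $d_*$. In (c) it holds because $F$ is convex on $[0,1]$ and concave on $[1,\infty)$, with $F'(1)=1$.

**Lemma 4.** *Let $D_0,\dots,D_m$ be admissible, and put $\Delta_i=\operatorname{diag}((D_0)_{ii},\dots,(D_m)_{ii})$. For all complex matrices $U,V$ of size $m+1$,*

$$
\frac1N\sum_i\log|\det(I+U\Delta_iV\Delta_i)|\le\frac{\Phi[U]+\Phi[V]}2 .
$$

*Proof.* Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $I+AA'=(I\ \ A)\binom I{A'}$. This gives

$$
2\log|\det(I+AA')|\le F[A]+F[A'].
$$

In case (b), take $A=U\Delta_i$ and $A'=V\Delta_i$. Since $N^{-1}\sum_i\Delta_i^2\le\gamma^2I$, concavity and monotonicity of $\log\det$ give

$$
\frac1N\sum_i\log\det(I+U\Delta_i^2U^*)\le\log\det(I+\gamma^2UU^*)=\Phi[U].
$$

In cases (a) and (c), take $A=\Delta_i^{1/2}U\Delta_i^{1/2}$ and $A'=\Delta_i^{1/2}V\Delta_i^{1/2}$. Extend $\psi$ to an even convex function, and set

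$$
\hat U=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad J=\Delta_i^{1/2}\oplus\Delta_i^{1/2}.
$$

For a unit vector $v$ we have $\|Jv\|\le1$. Jensen's inequality and $\psi(0)=0$ then give

$$
\psi(v^*J\hat UJv)\le v^*J\psi(\hat U)Jv .
$$

Summing over an eigenbasis of $J\hat UJ$ yields $2F[A]\le2\psi[A]\le\operatorname{Tr}(J^2\psi(\hat U))$. The average of $J^2$ over $i$ is at most $\gamma I$. So the average of $F[A]$ is at most $\gamma\psi[U]=\Phi[U]$.

The same arguments apply to $A'$ and $V$. ∎

## S3. Growth of volumes

### A finite time interval

We bound the determinant in (S1), which also serves as the generating function in [4]. For $a>0$, define

$$
\Phi^\sharp(\mu)=\sup_{q\ge0}\big[\Phi(\sigma\mu q)-q^2\big],\qquad L(a)=\frac1{2\pi}\int_0^\infty\Phi^\sharp\Big(\frac1{\sqrt{a^2+\omega^2}}\Big)d\omega .
$$

The function $\Phi^\sharp$ is continuous and non-decreasing, and $0\le\Phi^\sharp(\mu)\le\sigma^2\mu^2/4$.

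**Proposition 5.** *There is $C_0=C_0(\sigma,\gamma,a)$ such that, for each fixed $T$, w.h.p. every admissible history satisfies*

$$
F[e^{-aT}Z_0(T)]\le2N\big(TL(a)+C_0\big).
$$

*Proof.* Constants denoted $C$ do not depend on $T$, $m$ or $N$.

*Step 1: discretization.* Put $\delta=T/m$ and $\rho=1-a\delta$, with $m$ large enough that $\rho\ge1/2$. Let $D_t$ be the average of the history over $[(t-1)\delta,t\delta]$; it is admissible. Set

$$
A=(\rho I+\delta\sigma GD_m)\cdots(\rho I+\delta\sigma GD_1),
$$

and define $\tilde A$ in the same way from $\tilde G$. If $\|G\|\le3$, then $\|A\|\le e^{3\sigma T}$ and $\|A-e^{-aT}Z_0(T)\|\le C_T\delta$. Since $F$ is $1$-Lipschitz, for large $m$ we get

$$
F[e^{-aT}Z_0(T)]\le F[A]+N .
$$

For fixed $m$, approximate $\log(1+x)$ on $[0,e^{6\sigma T}]$ by a polynomial and apply Lemma 1. This gives deterministic numbers $b(D)$ such that, w.h.p., both $F[A]$ and $F[\tilde A]$ are within $N/2$ of $b(D)$ for all $D_1,\dots,D_m$. In particular $\mathbb Ee^{F[\tilde A]}\ge\frac12e^{b(D)-N/2}$ for large $N$. Hence, w.h.p., for all admissible histories,

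$$
F[e^{-aT}Z_0(T)]\le3N+\sup_D\log\mathbb E\det(I+\tilde A^*\tilde A), \tag{S3}
$$

where the supremum is over deterministic admissible $D_1,\dots,D_m$.

*Step 2: closing the time loop.* Distinct minors of $\tilde G'$ are orthogonal in $L^2$. Those of size $k$ have second moment $k!/N^k\ge e^{-N}$. Therefore

$$
\mathbb E_{\tilde G'}|\det(I-\sigma\gamma\tilde G'\tilde A)|^2=\sum_k(\sigma\gamma)^{2k}\frac{k!}{N^k}\|\wedge^k\tilde A\|_2^2\ge e^{-CN}\det(I+\tilde A^*\tilde A). \tag{S4}
$$

Put $D_0=\gamma I$. Define a matrix $K$ of size $m+1$ by

$$
K_{ts}=\delta\rho^{t-1-s}\mathbf 1_{s<t},\quad K_{t0}=\sqrt\delta\,\rho^{t-1},\quad K_{0s}=\sqrt\delta\,\rho^{m-s},\quad K_{00}=\rho^m,
$$

for $1\le s,t\le m$. With $M_i=\sigma\Delta_iK$, we claim that

$$
\det(I-\sigma\gamma\tilde G'\tilde A)=\det(I-\mathbb G\mathbb M). \tag{S5}
$$

The block of $I-\mathbb G\mathbb M$ at times $1,\dots,m$ is triangular with unit diagonal, so it suffices to compute its Schur complement. Given $w=(w_0,\dots,w_m)$, let $y_1=w_0$ and $y_{t+1}=\rho y_t+\sqrt\delta\,w_t$. Then $(Kw)_t=\sqrt\delta\,y_t$ for $t\ge1$, and $(Kw)_0=y_{m+1}$.

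Rows $1,\dots,m$ of $w=\mathbb G\mathbb Mw$ read $w_t=\sqrt\delta\,\sigma\tilde GD_ty_t$. They give $y_{m+1}=\tilde Aw_0$. The Schur complement is thus $I-\sigma\gamma\tilde G'\tilde A$, as claimed.

*Step 3: a balanced factorization.* Write $K=(k_0\ \ K_b)$, where $k_0$ is column $0$. The columns of $K_b$ are linearly independent. Put

$$
K_2=1\oplus(K_b^*K_b)^{1/4},\qquad K_1=KK_2^{-1}.
$$

The matrix $K_2\otimes I$ commutes with $\mathbb G$. Conjugating by it, we may replace $M_i$ in (S5) by $\sigma K_2\Delta_iK_1$. The $i$th factor in Lemma 3 then equals $\det(I+U\Delta_iV\Delta_i)$, with

$$
U=\sigma K_1QK_1^*,\qquad V=\sigma K_2Q^*K_2 .
$$

Let $\mu_j=\max(s_j(K_1)^2,s_j(K_2)^2)$. Horn's inequality gives $\prod_{j\le l}s_j(U)\le\prod_{j\le l}\sigma\mu_js_j(Q)$ for every $l$, and likewise for $V$. Because $\Phi(e^y)$ is convex and increasing, such product inequalities imply the corresponding inequality for sums of $\Phi$ [17]. Thus, for $0<\theta<1$,

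$$
\max(\Phi[U],\Phi[V])\le\sum_j\Phi(\sigma\mu_js_j(Q))\le\sum_j\Phi^\sharp(\mu_j/\sqrt\theta)+\theta\|Q\|_2^2 .
$$

Lemmas 3 and 4, followed by the Gaussian integral over $Q$, yield

$$
\mathbb E|\det(I-\mathbb G\mathbb M)|^2\le(1-\theta)^{-(m^2+1)}\exp\Big[N\sum_j\Phi^\sharp(\mu_j/\sqrt\theta)\Big]. \tag{S6}
$$

*Step 4: the singular values.* We have

$$
K_1K_1^*=k_0k_0^*+(K_bK_b^*)^{1/2},\qquad K_2^2=1\oplus(K_b^*K_b)^{1/2}.
$$

Summing geometric series gives $\|K\|\le a^{-1}+2a^{-1/2}+1$, so all $\mu_j\le C$. Let $K_v=(K_{ts})_{1\le t,s\le m}$. Interlacing gives $\mu_{j+2}\le s_{j+1}(K_b)\le s_j(K_v)$.

Deleting the zero row and the zero column of $K_v$ leaves $\delta(I-\rho\mathsf S)^{-1}$, where $\mathsf S$ is the lower shift of size $m-1$. For real $y$,

$$
\|(I-\rho\mathsf S)y\|^2=y_1^2+\sum_t(y_{t+1}-\rho y_t)^2\ge(1-\rho)^2\|y\|^2+\rho\sum_t(y_{t+1}-y_t)^2 .
$$

The last sum is a quadratic form with eigenvalues $4\sin^2\frac{\pi j}{2(m-1)}$, $0\le j\le m-2$. Consequently,

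$$
\mu_{j+3}^{-2}\ge a^2+\frac{4\rho}{\delta^2}\sin^2\frac{\pi j}{2m},\qquad1\le j\le m-2 .
$$

The right side is at least $a^2+2j^2/T^2$, and it tends to $a^2+\pi^2j^2/T^2$ as $m\to\infty$. By dominated convergence, we may fix $m$ large and $\theta$ close to $1$ so that

$$
\sum_j\Phi^\sharp(\mu_j/\sqrt\theta)\le C+\sum_{j\ge1}\Phi^\sharp\Big(\frac1{\sqrt{a^2+\pi^2j^2/T^2}}\Big)\le C+2TL(a).
$$

Combining (S3)–(S6) and taking $N$ large proves the proposition. ∎

### Evaluation of the rate

In case (a), $\Phi^\sharp(\mu)=d_*\sigma^2\gamma^2\mu^2$, so $L(a)=d_*\sigma^2\gamma^2/(4a)$.

For the other cases, let $\Psi(z)=\sup_{u\ge0}[F(u)-u^2/z]$. It vanishes for $z\le1$. For $z\ge1$ it equals $\log z-1+1/z$, with maximizer $u^2=z-1$. For any constant $R>0$,

$$
\frac1{2\pi}\int_0^\infty\Psi\Big(\frac{R^2}{a^2+\omega^2}\Big)d\omega=\mathbb E(RX-a)_+ .
$$

Indeed, both sides vanish for $a\ge R$. At $a=R\cos\theta$, both have derivative $-(\theta-\sin\theta\cos\theta)/\pi$ with respect to $a$.

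In case (b), $\Phi^\sharp(\mu)=\Psi(\sigma^2\gamma^2\mu^2)$. Hence $L(a)=\mathbb E(\sigma\gamma X-a)_+$.

In case (c), put $R=\sigma\sqrt\gamma$ and $z=R^2\mu^2$. Then $\Phi^\sharp(\mu)=\gamma\sup_u[\psi(u)-u^2/z]$. If $z\le2$, the bracket is non-increasing for $u\ge1$, and so $\Phi^\sharp(\mu)=\gamma\Psi(z)$. Hence $L(a)=\gamma\,\mathbb E(RX-a)_+$ for $a\ge R/\sqrt2$.

Define, in the three cases respectively,

$$
\Gamma_0(\nu)=\sigma\gamma\sqrt{d_*\nu},\qquad\sigma\gamma S(\nu),\qquad\sigma\gamma^{3/2}S_*(\nu/\gamma).
$$

We have shown that $\inf_{a>0}[a\nu+L(a)]\le\Gamma_0(\nu)$, provided $\nu\le1/2$ in case (b).

### Proof of Theorem 2

Fix $\epsilon>0$. By compactness, finitely many values of $a$ suffice to achieve $a\nu+L(a)\le\Gamma_0(\nu)+\epsilon$ for all the above $\nu$. Choose $T$ so that $C_0/T\le\epsilon$ for each of them. By (S1) and Proposition 5, w.h.p. every admissible history satisfies

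$$
\log\|\wedge^kZ_0(T)\|\le NT\big(\Gamma_0(\nu)+2\epsilon\big). \tag{S7}
$$

For $\nu>1/2$ in case (b), use

$$
\|\wedge^kZ_0\|=|\det Z_0|\,\|\wedge^{N-k}Z_0^{-1}\|.
$$

The inverse is the propagator for $-G$ and the reversed history, to which (S7) applies. Moreover $\log\det Z_0(T)\le\sigma T\sum_i|G_{ii}|=O(\sqrt N)$ w.h.p., and $S(1-\nu)=S(\nu)$. So (S7) holds for all $\nu$, with $3\epsilon$ in place of $2\epsilon$.

By Lemma 2, $Z(T)=Z_0(T)(I+E)$ with $\|E\|_1=o(N)$. Since $\log\|\wedge^k(I+E)\|\le\|E\|_1$, the same bound holds for $Z(T)$, with $4\epsilon$.

Now cut $[0,t]$ into intervals of length $T$, completing the last one with $D=0$. Submultiplicativity gives, for all admissible histories and all $t$,

$$
\log\|\wedge^kZ(t)\|\le N(t+T)\big(\Gamma_0(\nu)+4\epsilon\big).
$$

For an arbitrary history, put $w(t)=\max(1,f(t)/\gamma)$ in cases (a) and (c), and $w(t)=\max(1,R(t)/(\sigma\gamma))$ in case (b). Then $1\le w\le1/\gamma$. In the new time $\int_0^tw$, the propagator $Z$ is generated by the admissible history $D/w$. Therefore

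$$
\frac{\Lambda_k(t)}N+\nu\le\Big(\langle w\rangle_t+\frac Tt\Big)\big(\Gamma_0(\nu)+4\epsilon\big).
$$

In case (a) we have $\gamma w\le f+\gamma$, and in case (b) we have $\sigma\gamma w\le R+\sigma\gamma$. Choosing first $\gamma$ and then $\epsilon$ small proves these two parts.

For (c), apply the estimate on a finite grid of $\gamma\in[\varepsilon,1]$. This suffices because the expression in (c) is uniformly continuous in $\gamma$, uniformly in $\nu$, $t$ and the history. ∎

## S4. The effective gain

### Response of the network

Expand $Z_0$ in its Dyson series. On $\|G\|\le3$, the series converges uniformly over histories on bounded intervals. Apply (S2) term by term, and then Lemma 2. For fixed $n$ and bounded $t-s$, we obtain

$$
\operatorname{tr}\big[D'Z(t,s)(G^{\mathsf T})^n\big]=\frac{\operatorname{tr}D'}{n!}\Big(\sigma\int_s^tf\Big)^n+o(1), \tag{S8}
$$

uniformly over histories and $D'\in\mathcal D$. Also $\|G^n\|_2\le2\sqrt N$ w.h.p., by (S2).

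Only finitely many $n$, and a bounded range of $t-s$, are needed below. We fix a $G$ for which this norm bound holds and the error in (S8) is at most $1$.

For $\ell>0$, let $\phi_\ell=\max(-\ell,\min(\phi,\ell))$. Put $D_\ell(t)=\operatorname{diag}\phi_\ell'(x_i(t))$ and $u(t)=\operatorname{tr}D_\ell(t)\in[0,1]$. At most a fraction $r/\ell$ of the neurons have $|\phi(x_i)|\ge\ell$. Hence

$$
f\le u+r/\ell. \tag{S9}
$$

Suppose $x(t)$ is a Lipschitz function of a standard Gaussian vector $\xi$. Gaussian integration by parts gives

$$
\mathbb E\operatorname{tr}\big[\partial_\xi\phi_\ell(x(t))\,(G^{\mathsf T})^n\big]=\frac1N\,\mathbb E\big[G^n\xi\cdot\phi_\ell(x(t))\big]\le2\ell. \tag{S10}
$$

### Proof of Theorem 1

The bounds on $d_{\rm KY}$ and $H$ follow from the bound on the effective gain, used with a smaller $\varepsilon$. Indeed, Theorem 2(a) then gives $\Lambda_k/N\le\sqrt{d_*\nu}-\nu$, up to an arbitrarily small error. This function is negative for $\nu>d_*$, and its maximum is $d_*/4$. It remains to bound the effective gain.

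*Part (a).* Fix an integer $T$. For $t\ge T+1$, put $t_0=t-T-1$ and condition on the past $\mathcal F_{t_0}$. Let $\xi=B(t_0+1)-B(t_0)$. For $s\ge t_0$, the process

$$
B(s)-B(t_0)-\min(s-t_0,1)\,\xi
$$

is independent of $\xi$. With this process held fixed, $x(t)$ is Lipschitz in $\xi$.

By Girsanov's theorem, $x(s)$ has a conditional density for each $s>t_0$. So, almost surely, $\phi$ is differentiable at every $x_i(s)$ for almost every $s$, and $\phi_\ell$ is differentiable at every $x_i(t)$. Differentiating the integral form of (1), by dominated convergence and Gronwall's inequality, gives

$$
\partial_\xi\phi_\ell(x(t))=\eta\int_{t_0}^{t_0+1}e^{s-t}D_\ell(t)Z(t,s)\,ds .
$$

Insert this into (S10), and use (S8) with $n=T$. Since $f\ge0$,

$$
\frac{e^{-T-1}}{T!}\,\mathbb E\Big[u(t)\Big(\sigma\int_{t-T}^tf\Big)^T\,\Big|\,\mathcal F_{t_0}\Big]\le\frac{2\ell}\eta+1 .
$$

Call $t\ge T$ *bad* if $\sigma\int_{t-T}^tf>(1+\epsilon)T$, and *good* otherwise. Using $T!\le e\sqrt T(T/e)^T$, we get

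$$
\mathbb E\big[u(t)\mathbf 1_{t\text{ bad}}\mid\mathcal F_{t-T-1}\big]\le p_T:=e^2\sqrt T\,(1+\epsilon)^{-T}\Big(\frac{2\ell}\eta+1\Big).
$$

Split the variables $\int_j^{j+1}u\mathbf 1_{\rm bad}\in[0,1]$ according to the residue of $j$ modulo $T+2$. Within each class, the conditional mean of each variable given the earlier ones is at most $p_T$. The strong law for bounded martingale differences gives $\langle u\mathbf 1_{\rm bad}\rangle\le p_T$ almost surely.

The good times form a closed set. Let $t_1$ be the last good time not exceeding $t$, let $t_2$ be the last one not exceeding $t_1-T$, and so on. The disjoint windows $(t_j-T,t_j]$ cover all good times up to $t$. On each of them, the average of $\sigma f$ is at most $1+\epsilon$.

Every remaining time is either bad or smaller than $T$. By (S9), on the event $\langle r\rangle\le r_0$,

$$
\sigma\langle f\rangle\le1+\epsilon+\sigma p_T+\sigma r_0/\ell .
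$$

Choose $\epsilon$ small, then $\ell$ large, and then $T$ large.

*Part (b).* The flow is bi-Lipschitz, so $x(s)$ again has a density. We have $\partial_\xi\phi_\ell(x(s))=\eta_0e^{-s}D_\ell(s)Z(s)$.

Now call $s$ bad if $\sigma\int_0^sf>(1+\epsilon)s$. For $1\le s\le t$, use (S8) and (S10) with $n=\lfloor s\rfloor$. They give $\mathbb E[u(s)\mathbf 1_{s\text{ bad}}]\le p_n$, with $\eta_0$ in place of $\eta$. Therefore

$$
\mathbb E\int_0^tu\mathbf 1_{\rm bad}\le1+\sum_{n\ge1}p_n,
$$

which is finite and independent of $t$. Splitting $[0,t]$ at the last time that is not bad gives

$$
\sigma\langle f\rangle_t\le1+\epsilon+\sigma\langle u\mathbf 1_{\rm bad}\rangle_t+\sigma\langle r\rangle_t/\ell .
$$

Choose $\epsilon$ small, then $\ell$ large, and then $t$ large. Markov's inequality completes the proof. ∎

### Firing rates in the balanced network

Let $s=\lceil N^{3/4}\rceil$. A given $s\times s$ block of $(g_{ij})$ has norm at most $C(\sqrt s+z)$, except with probability $2e^{-z^2}$ [13]. Take $z^2=2s\log N$ and a union bound. W.h.p., every principal $s\times s$ block of $\sigma G$ then has norm at most $1/4$.

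Write the vector $\phi=x_+$ as $v+v'$, where $v$ keeps its $s$ largest entries. Then $\|v'\|^2\le(Nr)^2/s\le N^{5/4}r^2$. For large $N$,

$$
\sigma\,\phi\cdot G\phi\le\tfrac14\|v\|^2+6\sigma\|v\|\|v'\|+3\sigma\|v'\|^2\le\tfrac12\|\phi\|^2+\tfrac12N^{3/2}r^2 .
$$

Itô's formula applies to $\frac12x_+^2$, whose derivative is Lipschitz. It gives

$$
d\tfrac12\|\phi\|^2=\Big[-\|\phi\|^2+N^{3/2}(r-r^2)+\sigma\,\phi\cdot G\phi+\tfrac12\eta^2Nf\Big]dt+\eta\,\phi\cdot dB .
$$

Using $r-r^2/2\le2-r$, we obtain

$$
N^{3/2}\int_0^t(r-2)\le\tfrac12\|x(0)\|^2+\tfrac12\eta^2Nt+\Big[\eta\int_0^t\phi\cdot dB-\tfrac12\int_0^t\|\phi\|^2\Big].
$$

For $\eta>0$, the bracket is a time-changed Brownian motion with negative drift, so it is almost surely bounded above. Thus $\langle r\rangle\le2+\eta^2/(2\sqrt N)\le3$ for large $N$.

For $\eta=0$, the bracket is non-positive. Thus $\langle r\rangle_t\le3$ for $t\ge1$ whenever $\|x(0)\|^2\le2N^{3/2}$. If $\|x_0\|=O(\sqrt N)$, this event has probability tending to one.

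## S5. Spectra at the equilibria

In this section the weights are Gaussian. The circular law at the equilibria is assumed in [8]. We prove it for all extensive active sets at once.

We use the large deviation principle of [18] in the following form. For a real Ginibre matrix of size $n$, the empirical eigenvalue law lies outside a fixed weak neighbourhood of the uniform law on the unit disc with probability at most $e^{-cn^2}$, for large $n$.

**Lemma 6.** *Fix $\varepsilon>0$ and such a neighbourhood. W.h.p., for every set $A$ of $n\ge\varepsilon N$ neurons, the empirical eigenvalue law of $W_{AA}/(\sigma\sqrt{n/N})$ lies in this neighbourhood.*

*Proof.* After a deterministic rotation, the matrix is $\Xi=\Xi_0-\beta e_1e_1^{\mathsf T}$. Here $\Xi_0$ is real Ginibre and $0\le\beta=O(\sqrt N)$. On $\|G\|\le3$ we have $\|\Xi_0\|\le b:=3/\sqrt\varepsilon$. There are at most $2^N$ sets $A$. So it suffices to show that, for each $A$, failure together with $\|\Xi_0\|\le b$ has probability at most $e^{-cN^2}$.

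Shift a Ginibre matrix by a deterministic matrix of bounded Frobenius norm. An event of probability $p$ then acquires probability at most $e^{CN}\sqrt p$, by the Cauchy–Schwarz inequality for the likelihood ratio. This settles the case $\beta\le4b$.

For $\beta>4b$, write

$$
\Xi=\begin{pmatrix}z&u^{\mathsf T}\\v&\Xi'\end{pmatrix},\qquad\lambda(w)=z+u\cdot w .
$$

If $\|w\|\le1$, then $\|(\lambda(w)-\Xi')^{-1}v\|\le b/(\beta-3b)\le1$. Brouwer's theorem gives a $w$ in the unit ball with $v=(\lambda(w)-\Xi')w$. Thus $(1,w)$ is an eigenvector of $\Xi$, and the other eigenvalues of $\Xi$ are those of $\Xi'-wu^{\mathsf T}$.

Condition on $z,u,\Xi'$, restricted to $|z+\beta|,\|u\|,\|\Xi'\|\le b$. Call $w$ *exceptional* if $\|w\|\le1$ and the eigenvalue law of $\Xi'-wu^{\mathsf T}$ lies outside a slightly smaller neighbourhood. Failure forces $v$ into the image of the exceptional set under $w\mapsto(\lambda(w)-\Xi')w$.

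On the unit ball, the Jacobian of this map is at most $e^{CN\log N}$. The Gaussian density of $v$ obeys the same bound. The conditional failure probability is therefore at most $e^{CN\log N}$ times the volume of the exceptional set.

For fixed $w$ and $u$, the shift estimate shows that $w$ is exceptional with probability at most $e^{-cN^2}$. Fubini's theorem completes the proof. ∎

### Proof of Theorem 3

*Part (a).* Let $A$ be the active set of the equilibrium, so $|A|=\gamma N$. The Jacobian has the eigenvalue $-1$ with multiplicity $N-|A|$, together with the eigenvalues of $-I+W_{AA}$. Lemma 6 gives the instability index.

For $k\le p_*\gamma N$, Lemma 6 also shows that the $k$ largest real parts of the eigenvalues of $W_{AA}$ are positive. Truncating them at $\sigma\sqrt\gamma$ and using weak convergence gives

$$
\frac1N\sum_{j\le k}\operatorname{Re}\lambda_j\ge\sigma\gamma^{3/2}S(\nu/\gamma)-\nu-o(1),
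$$

uniformly in $A$ and $k$. Now apply Theorem 2(c), with $\max(1,f/\gamma)=1+(f-\gamma)_+/\gamma$ and $S_*=S\le1$. This proves (3).

*Part (b).* The circular law and $\|G\|\le3$ give $\Lambda_k/N=\sigma S(\nu)-\nu+o(1)$ at the origin, uniformly in $k$. Since $R(t)\le\sigma$, Theorem 2(b) proves the comparison with the origin.

Because $\tanh$ is bounded, the global attractor exists. It is compact, and equals the union of the bounded complete orbits. It contains the local unstable manifold of the origin, whose dimension is $(\alpha(\sigma)+o(1))N$. This proves the lower bound in (4).

The function $\sigma S(\nu)-\nu$ is negative for $\nu>d(\sigma)$. Fix $k/N$ slightly above $d(\sigma)$. Theorem 2(b), with a small enough error and a large $t$, gives $\sup_{x(0)}\|\wedge^kY(t)\|<1$.

The Douady–Oesterlé theorem [19] states that a compact set, mapped onto itself by a $C^1$ map that contracts $k$-volumes uniformly on it, has Hausdorff dimension at most $k$. This proves the middle inequality in (4).

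Finally, let $R>1$ and choose $a$ with $\mathbb P(X>a)=d(R)$. The definition of $d(R)$ says that $\mathbb E[X\mid X>a]=1/R$. So the part of the unit disc to the right of $a$ has its centroid at abscissa $1/R$. Any line through the centroid of a planar convex body leaves at least $4/9$ of its area on each side [20]. Hence $\alpha(R)\ge\frac49d(R)$. ∎

## References

1. H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
2. R. Engelken, F. Wolf and L. F. Abbott, *Lyapunov spectra of chaotic recurrent neural networks*, arXiv:2006.02427.
3. D. G. Clark, *Lyapunov spectrum of random neural networks*, arXiv:2610.12426.
4. H. A. Wang and W. P. Dai, *Full Lyapunov spectra of random neural networks, Part I*, arXiv:2610.14922.
5. G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).
6. J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, arXiv:2210.07877.
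7. S. J. Fournier, A. Pacco, V. Ros and P. Urbani, arXiv:2503.20908.
8. X. Yang, G. La Camera and G. Mongillo, *On the relationship between equilibria and dynamics in large, random neuronal networks*, arXiv:2510.19091.
9. D. G. Clark, L. F. Abbott and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).
10. D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.
11. A. Eden, *An abstract theory of L-exponents with applications to dimension analysis*, PhD thesis, Indiana University (1989).
12. Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).
13. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chapters 4 and 5.
14. G. Yang, *Tensor Programs III: Neural matrix laws*, arXiv:2009.10685.
15. M. W. Meckes and S. J. Szarek, Proc. Amer. Math. Soc. **140**, 1803 (2012).
16. S. M. Nishigaki and A. Kamenev, J. Phys. A **35**, 4571 (2002); J. Grela, J. Phys. A **49**, 015201 (2016).
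17. R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis* (Cambridge University Press, 1991), Section 3.3.
18. G. Ben Arous and O. Zeitouni, ESAIM Probab. Stat. **2**, 123 (1998).
19. A. Douady and J. Oesterlé, C. R. Acad. Sci. Paris A **290**, 1135 (1980).
20. B. Grünbaum, Pacific J. Math. **10**, 1257 (1960).
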